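\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\IT}{\mathfrak{T}}
\newcommand{\Ebar}{\overline{\mathcal{E}}}

\title{A short proof of the validity of induced-tree EMPs\\ in directed acyclic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with linear dynamical networks on a known Directed Acyclic Graph (DAG), with partial excitation and partial measurement. Mapurunga, Gevers and Bazanella have given an algorithm that builds an Excitation and Measurement Pattern (EMP) from the induced trees of the DAG, and have proved that this EMP makes the whole network generically identifiable. We give a short, self-contained proof of their theorem. It consists of one extremal choice of an edge and one product formula, and it uses no identifiability result on trees, parallel paths networks or embedded subnetworks. Genericity enters only through the assumption that the transfer functions on the induced trees are nonzero. The same argument gives a more general sufficient condition for the generic identifiability of a DAG.
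\end{abstract}

\section{Introduction}

A linear dynamical network is a directed graph whose nodes carry signals and whose edges carry transfer functions. When the graph is known, a basic question is where to apply excitations and where to take measurements so that the data determine all these transfer functions. Such a selection of nodes is an Excitation and Measurement Pattern (EMP), and it is called valid if it makes the network generically identifiable.

Generic identifiability was characterized in \cite{HGB} for networks in which every node is excited. Partial excitation together with partial measurement was studied in \cite{BGH}, where the valid EMPs of a tree were determined. Parallel Paths Networks (PPNs) were treated in \cite{MGB24}, which also gives conditions under which an EMP stays valid when a subnetwork is embedded in a larger one. For Directed Acyclic Graphs (DAGs), sufficient conditions and design procedures appear in \cite{MGB22} and \cite{CSLV}.

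Recently, Mapurunga, Gevers and Bazanella \cite{MGB26} introduced the Induced Tree (IT) of a node, and an algorithm that designs an EMP for any DAG from its ITs. Their main theorem is that this EMP is valid. Their proof, the only one we know of, first identifies the edges of the ITs by combining the tree theorem of \cite{BGH} with the embedding theorem of \cite{MGB24}. Each remaining edge is then placed in a PPN. A first iteration finds a parallel path made of IT edges, a second finds an unknown edge all of whose parallel paths are known, and a third removes the unknown edges one at a time \cite[Theorems 3.5, 5.1 and 5.2]{MGB26}.

In this paper we prove the theorem without identifying any subnetwork. Suppose that two different networks produce the same data, and take an edge on which they differ whose two ends are as close as possible in a topological order. The total transfer function between these two ends must then differ as well. But this transfer function can be computed from at most three entries of the input-output matrix, which is a contradiction. Apart from a short check of which nodes the algorithm selects, this is the whole proof.

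The two operations involved are not new. Division of transfer functions along a unique path is used for trees in \cite{HGB}, and related results are in \cite{BGH} and \cite[Corollary 1]{CSLV}. Subtraction of known paths underlies \cite[Proposition 2]{CSLV} and \cite[Theorem 3.4]{MGB26}, the latter being based on the triangular relations of \cite{MGB22}. Our contribution is to see that each operation is needed only once, at a single well chosen edge. This removes the two imported theorems, the PPNs and the three iterations.

Section~\ref{sec:defs} fixes the notation and Section~\ref{sec:alg} recalls the algorithm. The complete proof is in Section~\ref{sec:proof}. Section~\ref{sec:ext} applies the same argument to a larger class of EMPs. Sections~\ref{sec:tutorial} and~\ref{sec:example} revisit the two examples of \cite{MGB26}, and Section~\ref{sec:conclusion} concludes.

\section{Definitions, Notations and Preliminaries}\label{sec:defs}

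Let $\cG(\cV,\cE)$ be a DAG with $\cV=\{1,\dots,n\}$. The edge $(i,j)$ goes from its \emph{tail} $i$ to its \emph{head} $j$, and the nodes are numbered so that $i<j$ for every edge. A \emph{network matrix consistent with $\cG$} is an $n\times n$ matrix $G$ of proper rational transfer functions with $G_{ji}=0$ whenever $(i,j)\notin\cE$. All computations take place in the field $\mathbb{R}(z)$, so that ``nonzero'' means ``not identically zero''.

An \emph{EMP} is a pair $(\cB,\cC)$ of subsets of $\cV$, the excited and the measured nodes; its cardinality is $|\cB|+|\cC|$. With $B$ and $C$ the corresponding selection matrices, the network equations are $w=Gw+Br$ and $y=Cw$. The data determine the input-output matrix
\[
M=CTB,\qquad\text{where } T=(I-G)^{-1}.
\]
Thus the entries of $M$ are the $T_{cb}$ with $b\in\cB$ and $c\in\cC$. For a second network matrix $\tilde G$ we write $\tilde T$ and $\tilde M$.

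As in \cite[Section V-B]{HGB}, a parametrization $G(P,z)$ writes the transfer function of each edge as a gain, times a fixed delay, times a ratio of monic polynomials of the same fixed degree. The real vector $P$ collects all the gains and the free polynomial coefficients.

\begin{definition}[\cite{HGB,MGB26}]
An EMP is \textbf{valid} if the network is generically identifiable: for every parametrization and every $P$ outside a set of measure zero, $G=G(P,z)$ is the only network matrix consistent with $\cG$ that has the input-output matrix $M$.
\end{definition}

Since $G$ is strictly lower triangular, $T=I+G+\dots+G^{n-1}$. Entry by entry, this is the classical formula
\begin{equation}\label{eq:paths}
T_{ji}=\sum_{\text{paths }\pi\text{ from }i\text{ to }j}\ \ \prod_{(k,l)\in\pi}G_{lk}.
\end{equation}
Paths are directed, and the trivial path gives $T_{ii}=1$. We call a path \emph{unique} if $\cG$ has no other path with the same ends. In a DAG, paths joined end to end form a path. Hence every segment of a unique path is unique, since an alternative to the segment would give an alternative to the whole.

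\section{Induced trees and the design algorithm}\label{sec:alg}

\begin{definition}[\cite{MGB26}]
The \textbf{induced tree} $\IT_v$ of a node $v$ is the union of all unique paths that start at $v$.
\end{definition}

The nodes of $\IT_v$ are those reached from $v$ by exactly one path of $\cG$, and $\IT_v$ is a tree with root $v$. Its \emph{sinks} are its nodes with no outgoing edge in $\IT_v$, and its \emph{internal nodes} are those that are neither the root nor a sink. By following the tree forward, we see that each edge of $\IT_v$ lies on a unique path from $v$ to a sink of $\IT_v$.

Let $\cE_T$ be the set of edges that belong to some IT, and let $\Ebar=\cE\setminus\cE_T$. Algorithm~1 of \cite{MGB26} reads as follows; the step numbers are those of that paper.

\medskip
\noindent\textbf{Algorithm.} Choose a smallest set $\cK\subseteq\cV$ such that the trees $\IT_v$, $v\in\cK$, cover $\cV$ and $\cE_T$ (steps 1--7). For every $v\in\cK$, apply three rules.
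\begin{itemize}
\item[(R1)] Excite $v$ and measure the sinks of $\IT_v$ (steps 9--10).
\item[(R2)] Excite each internal node of $\IT_v$ that is the tail of an edge in $\Ebar$, and measure each internal node of $\IT_v$ that is the head of an edge in $\Ebar$ (steps 11--12).
\item[(R3)] Complete the selection, in any way, so that each node of $\IT_v$ is excited or measured (step 13).
\end{itemize}

\section{Validity of the designed EMP}\label{sec:proof}

Rule (R2) concerns internal nodes only, so we first check that no end of an edge in $\Ebar$ is missed.

\begin{lemma}\label{lem:ends}
Let $(\cB,\cC)$ be produced by the Algorithm. If $(i,j)\in\Ebar$, then $i\in\cB$ and $j\in\cC$.
\end{lemma}

\begin{proof}
Take a longest path from $i$ to $j$. Each of its edges is a unique path, since a detour would make the path longer. So each of them lies in the IT of its tail, and hence in some $\IT_v$ with $v\in\cK$. The first edge shows that $i$ is the root or an internal node of such a tree. The last edge shows that $j$ is a sink or an internal node of such a tree. Now apply (R1) and (R2).
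\end{proof}

We can now prove the main theorem of \cite{MGB26}. The statement covers both the edges of $\Ebar$ (Theorem~5.2 there) and the edges of $\cE_T$ (Theorem~3.1 and Corollary~4.1 there).

\begin{theorem}\label{thm:main}
Let $\cG$ be a DAG and let $(\cB,\cC)$ be any EMP produced by the Algorithm. Let $G$ and $\tilde G$ be network matrices consistent with $\cG$, with $G$ nonzero on every edge of $\cE_T$. If $M=\tilde M$, then $G=\tilde G$. In particular, the EMP is valid.
\end{theorem}

\begin{proof}
Suppose that $G\neq\tilde G$. Among the edges on which they differ, choose $(i,j)$ with $j-i$ smallest. Every other path from $i$ to $j$ consists of edges $(k,l)$ with $l-k<j-i$, on which $G$ and $\tilde G$ agree. Therefore \eqref{eq:paths} gives
\begin{equation}\label{eq:diff}
T_{ji}-\tilde T_{ji}=G_{ji}-\tilde G_{ji}\neq 0 .
\end{equation}
So $T_{ji}$ is not one of the entries selected in $M$, and Lemma~\ref{lem:ends} shows that $(i,j)\in\cE_T$. Hence $(i,j)$ lies on a unique path from some $v\in\cK$ to a sink $s$ of $\IT_v$. Put
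\[
b=\begin{cases} i&\text{if } i\in\cB,\\ v&\text{otherwise,}\end{cases}
\qquad\qquad
c=\begin{cases} j&\text{if } j\in\cC,\\ s&\text{otherwise.}\end{cases}
\]
All segments of that path are unique, so \eqref{eq:paths} gives
\begin{equation}\label{eq:product}
T_{cb}=T_{cj}\,T_{ji}\,T_{ib},\qquad\qquad
\tilde T_{cb}=\tilde T_{cj}\,\tilde T_{ji}\,\tilde T_{ib}.
\end{equation}
We compare the two identities, using $M=\tilde M$:
\begin{itemize}
\item $T_{cb}=\tilde T_{cb}$, because $b\in\cB$ and $c\in\cC$ by (R1);
\item $T_{ib}=\tilde T_{ib}$, because either $b=i$ and both equal $1$, or $i\in\cC$ by (R3);
\item $T_{cj}=\tilde T_{cj}$, because either $c=j$ and both equal $1$, or $j\in\cB$ by (R3).
\end{itemize}
Moreover $T_{cj}T_{ib}\neq0$, since it is a (possibly empty) product of transfer functions on $\cE_T$. Thus \eqref{eq:product} yields $T_{ji}=\tilde T_{ji}$, which contradicts \eqref{eq:diff}.

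Finally, an edge of $G(P,z)$ is zero only if its gain is zero. The excluded parameters therefore lie in finitely many hyperplanes, which have measure zero.
\end{proof}

\noindent\textbf{Comment:} The minimality of $\cK$ was not used, and $\tilde G$ is allowed to vanish on any edge. The hypothesis on $G$ cannot be dropped: on the path $1\to2\to3$ with $\cB=\{1\}$ and $\cC=\{2,3\}$, the data say nothing about $G_{32}$ when $G_{21}=0$.

\section{Valid EMPs without induced trees}\label{sec:ext}

The trees served only to produce the factorization \eqref{eq:product}, and this factorization holds more widely. It is the one-node case of the factorization through a disconnecting set, a tool used for network identifiability in \cite{HGB} and \cite{SCV}.

\begin{definition}
A pair of nodes $b\in\cB$, $c\in\cC$ \textbf{brackets} the edge $(i,j)$ if there is a path from $b$ to $c$ and every such path visits both $i$ and $j$. The cases $b=i$ and $c=j$ are allowed.
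\end{definition}

For an EMP produced by the Algorithm, an edge of $\Ebar$ is bracketed by its own ends, and an edge of $\cE_T$ by the root and a sink of a selected tree.

\begin{theorem}\label{thm:bracket}
Let $\cG$ be a DAG. If $\cB\cup\cC=\cV$ and every edge is bracketed, then the EMP $(\cB,\cC)$ is valid.
\end{theorem}

\begin{proof}
Suppose there is a path from $k$ to $l$. The value of $T_{lk}$ at $z=1$ is a rational function of $P$, and it equals $1$ when the gains on this path are $1$ and all other parameters are $0$. So, outside a set of measure zero, all such $T_{lk}$ are nonzero. Fix $P$ outside this set, suppose that $\tilde G\ne G$ and $\tilde M=M$, and choose $(i,j)$ as before, so that \eqref{eq:diff} holds.

Let $b,c$ bracket $(i,j)$. If $i\in\cB$ we may take $b=i$: every path from $i$ to $c$ is the final segment of a path from $b$ to $c$, and so it visits $j$, because $j>i$. Likewise, if $j\in\cC$ we may take $c=j$. Cutting the paths from $b$ to $c$ at $i$ and at $j$ gives \eqref{eq:product}. The three equalities that follow \eqref{eq:product} hold because $b\in\cB$, $c\in\cC$ and $\cB\cup\cC=\cV$. As $T_{cj}T_{ib}\ne0$, we again get $T_{ji}=\tilde T_{ji}$, which contradicts \eqref{eq:diff}.
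\end{proof}

\section{A tutorial example}\label{sec:tutorial}

The proof of Theorem~\ref{thm:main} can be read as a recipe: obtain $T_{ji}$ for every edge from $M$, and then obtain $G_{ji}$ from \eqref{eq:paths} in order of increasing $j-i$.

The 6-node DAG of \cite[Section 6]{MGB26} consists of the path $1\to2\to\dots\to6$ and the two edges $(2,5)$ and $(1,6)$, which form $\Ebar$. With $\cK=\{1,3\}$, the Algorithm can return $\cB=\{1,2,3\}$ and $\cC=\{4,5,6\}$. On the edges of $\cE_T$ we have $G_{ji}=T_{ji}$, and \eqref{eq:product} gives
\[
G_{21}=\frac{T_{41}}{T_{42}},\qquad G_{32}=\frac{T_{42}}{T_{43}},\qquad G_{43}=T_{43},\qquad
G_{54}=\frac{T_{53}}{T_{43}},\qquad G_{65}=\frac{T_{63}}{T_{53}}.
\]
Then \eqref{eq:paths} gives $G_{52}=T_{52}-G_{54}G_{43}G_{32}$ and $G_{61}=T_{61}-G_{65}T_{52}G_{21}$. Every entry of $T$ used here is an entry of $M$.

\section{Example}\label{sec:example}

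Theorem~\ref{thm:bracket} can be used to prune the output of the Algorithm. Consider the 25-node DAG of \cite[Section 7]{MGB26}. We keep its original labels, which are not in topological order, and list the out-neighbors of each node, with the edges of $\Ebar$ in bold:
\[
\begin{array}{llll}
1\to 2,\mathbf{8} & 2\to 3,\mathbf{7},\mathbf{8} & 3\to 8 & 4\to 8,10\\
5\to 9,10 & 6\to 11 & 7\to 6,\mathbf{12},\mathbf{13} & 8\to 7,9,\mathbf{14}\\
9\to 13,14,15\quad & 10\to 14 & 11\to 12,16,\mathbf{18}\quad & 12\to 13,17\\
13\to 18,19 & 14\to 19,20\quad & 15\to 20 & 16\to 17,21,\mathbf{22}\\
17\to 22 & 18\to 22,24 & 19\to 23,24,25 & 20\to 24\\
21\to 22. & & &
\end{array}
\]
With $\cK=\{1,3,4,5,6,9,10,12,15,16,17,18,19,21\}$, the EMP obtained in \cite{MGB26} is
\[
\cB=\{1,\dots,12,\,15,\dots,19,\,21\},\qquad
\cC=\{3,7,8,10,\,12,\dots,15,\,17,18,\,20,\dots,25\},
\]
of cardinality 34. Remove node 8 from $\cB$ and node 7 from $\cC$. Every node is still excited or measured. Node 8 is not the root, and node 7 is not a sink, of any selected tree, so all edges of $\cE_T$ remain bracketed. The edges of $\Ebar$ remain bracketed by their own ends, with two exceptions:
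\begin{itemize}
\item The edge $(8,14)$ is now bracketed by nodes 3 and 14, because 8 is the only out-neighbor of 3.
\item The edge $(2,7)$ is now bracketed by nodes 2 and 21, because each node after 7 on the path $7\to6\to11\to16\to21$ has a single in-neighbor.
\end{itemize}
By Theorem~\ref{thm:bracket} the reduced EMP, of cardinality 32, is valid. We do not claim that it is minimal.

\section{Conclusion}\label{sec:conclusion}

The validity of the EMP of \cite{MGB26} comes down to two facts. In a DAG, the network matrix is determined by the entries $T_{ji}$ with $(i,j)\in\cE$. Under this EMP, provided the transfer functions on the induced trees are nonzero, each of these entries is obtained from at most three entries of $M$. Both facts follow directly from the path formula \eqref{eq:paths}, so no decomposition into identifiable subnetworks is required.

\end{document}
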